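\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\sf T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}

\title{All Convex Losses at Once:\\ The Attainable Classifiers of High-dimensional Linear Factor Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Precise analyses of empirical risk minimization (ERM) in high dimensions fix a loss first and let the dimension grow afterwards. They describe one classifier at a time, and they do not cover a loss chosen freely after looking at the data. This matters once Gaussian universality fails, because the loss then moves the classifier in directions that ridge regularization cannot reach.

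We prove that, for linear factor mixtures, the self-consistent equations of ERM hold \emph{simultaneously for all convex losses and all ridge penalties}, on one event of probability tending to one. The loss may be non-smooth, non-separable and chosen by an oracle, and the penalty may vanish. As a consequence, the random set of all classifiers that convex ERM can produce has an explicit deterministic limit shape. This gives the smallest attainable error and a loss design that reaches it. We then address the questions of Mai and Liao on the square loss. Without regularization, it is optimal at all sample ratios only for Gaussian informative factors. With a tuned penalty this characterization is \emph{false}, and we find the exceptions for one unimodal factor in white noise. For one unimodal non-Gaussian factor, no unregularized loss is optimal at more than countably many sample ratios.
\end{abstract}

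\section{Introduction}

When the sample size $n$ and the dimension $p$ are comparable, the performance of convex ERM is governed by a few self-consistent equations~\cite{EBBLY,TAH}. One of their main uses is to choose the loss. In regression the best loss can depend on $n/p$~\cite{BBEY}. For Gaussian mixtures the answer is simpler, since the square loss is optimal with or without ridge regularization~\cite{ML19,TPT21}.

Mai and Liao~\cite{ML} derived the equations for linear factor mixture models (LFMMs), in which a few informative factors may be non-Gaussian. They showed that the error then depends on more than the class means and covariances, and they observed numerically that the logistic loss can beat the square loss. They left three questions open.
\begin{itemize}
\item[(Q1)] Does optimality of the square loss characterize the Gaussian case?
\item[(Q2)] Does the optimal loss vary with $n/p$?
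\item[(Q3)] Can one design an optimal loss for a given distribution and sample size?
\end{itemize}

Behind these lies a more basic question: \emph{given a training set, which classifiers can convex ERM produce at all?} A theorem about each fixed loss cannot answer it. There are infinitely many losses, their curvature and penalty can degenerate, and a loss can be tailored to the sample. We answer this question directly, with a proof that never refers to a particular loss. It uses only the fact that the gradient of a convex loss is ordered like the margins.

\paragraph{Our Contributions.}
\begin{enumerate}
\item Theorem~\ref{th:main} shows that, with high probability, \emph{every} convex ERM classifier is close to a solution of the self-consistent equations. Smoothness, strong convexity, separability, uniqueness of the minimizer and independence of the loss from the data are all dispensed with. The noise factors need not be Gaussian or isotropic.
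\item Theorem~\ref{th:shape} shows that the set of these classifiers converges to an explicit compact region, for any number of informative factors. Each point of the region is approached by explicit deterministic losses. This answers (Q3), and shows that an oracle choosing the objective after seeing the data gains nothing.
\item Theorems~\ref{th:square} and~\ref{th:tuned} answer (Q1). The answer is yes without regularization, up to isolated sample ratios. It is no with a tuned penalty, and a Laplace factor is a counterexample. Theorem~\ref{th:ratio} answers (Q2) positively for every non-Gaussian unimodal one-factor model.
\end{enumerate}

Section~\ref{sec:back} reviews earlier work and Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} contains the two main theorems, Section~\ref{sec:loss} their implications for the choice of loss, and Section~\ref{sec:concl} concluding remarks. All proofs are in the appendix.

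\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the $L^2$ norm of a random variable. For $a,b\in\RR^n$, $\av{a,b}_n=a^\T b/n$ and $\|a\|_n=|a|/\sqrt n$. The bounded Lipschitz metric on probability laws is $d_{\rm BL}$. ``With high probability'' (w.h.p.) means with probability tending to one.

\section{Background on Convex Losses in High Dimensions}\label{sec:back}

\paragraph{Asymptotics beyond Gaussian universality.}
Universality theorems reduce ERM to a Gaussian model when the relevant projections of the data are nearly Gaussian~\cite{HS,MS}. The LFMM of~\cite{ML} violates this condition. Yaakoubi et al.~\cite{YLTL} proposed equations for general concentrated data, and Zhang et al.~\cite{ZLTL} proved such equations under a Poincar\'e inequality, with general convex penalties. These works allow dependence structures and penalties that we do not treat, but each concerns a deterministic smooth loss.

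\paragraph{Optimal losses.}
Bean et al.~\cite{BBEY} optimized the equations of robust regression over the loss. For binary models with isotropic Gaussian features and one signal direction, Taheri et al.~\cite{TPT20,TPT21} bounded the error of every fixed loss for which the equations hold. They also gave a candidate optimal loss, which need not be convex. In fixed dimension, Feng et al.~\cite{FKXS} found the best convex regression loss by an antitonic projection. Lemma~\ref{lem:one} below combines these two ideas. With one signal direction there is a single signal-to-noise ratio to optimize. With several non-Gaussian factors a whole region has to be found.

\paragraph{Uniformity over procedures.}
Uniform control is known over the tuning parameter of the Lasso~\cite{MM}, and for selection within restricted families of robust losses~\cite{BK}. Celentano and Montanari~\cite{CM} proved barriers for least squares with large classes of deterministic convex penalties, and used optimal transport to handle symmetric ones. We know of no earlier characterization that is uniform over all convex losses.

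\paragraph{Projections of random point clouds.}
The closest precursor of our method is due to Montanari and Zhou~\cite{MZ}. They showed that all one-dimensional projections of a Gaussian cloud lie asymptotically within Wasserstein distance $\sqrt{p/n}$ of the Gaussian law, and they used such a bound to obtain the margin distribution of the max-margin classifier. Our Lemma~\ref{lem:P} is an anisotropic, non-Gaussian version of their bound. We pair it with a dual bound on gradients, and show that every convex ERM solution makes both bounds tight.

\section{Problem Setup}\label{sec:setup}

The training samples $(x_i,y_i)_{i\le n}$ are i.i.d.\ from the following model of~\cite{ML}.

\begin{Definition}[Linear factor mixture model]
The label $y$ takes both values $\pm1$ with positive probability, and
\[
x=\sum_{k=1}^p(ys_k+e_k)\,v_k\in\RR^p .
\]
The $e_k$ are symmetric, of unit variance, and independent of each other and of $y$. The first $q$ factors are \textbf{informative}, with $s_k>0$. The others are \textbf{noise factors}, with $s_k=0$. We put $s=(s_1,\dots,s_q)$, $V_1=[v_1,\dots,v_q]$, $V_0=[v_{q+1},\dots,v_p]$ and $\Sigma_0=V_0^\T V_0$.
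\end{Definition}

\begin{Assumption}[Distribution]\label{a:dist}
The number $q$, the vector $s$ and the laws of $y,e_1,\dots,e_q$ do not depend on $n$. The noise factors have uniformly bounded moments of some order larger than $4$, and $V_1^\T V_0=0$.
\end{Assumption}

\begin{Assumption}[High-dimensional regime]\label{a:hd}
As $n\to\infty$, $n/p\to\alpha\in(0,\infty)$ and $V_1^\T V_1\to A\succ0$. The eigenvalues of $\Sigma_0$ stay in a compact subset of $(0,\infty)$, and their empirical law converges to $\nu$.
\end{Assumption}

\begin{Assumption}[Atoms]\label{a:atom}
For each $k\le q$, the atoms of $e_k$ have total mass less than $1/\alpha$.
\end{Assumption}

Assumption~\ref{a:atom} holds for continuous factors, and for all factors if $\alpha<1$. It prevents a classifier from removing the noise factors entirely.

A classifier $\beta\in\RR^p$ has margins $u_i=y_ix_i^\T\beta$, and error $\Err(\beta)=\Pr(yx^\T\beta\le0)$ on a fresh sample. We consider all problems
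\begin{equation}\label{eq:erm}
\min_{\beta\in\RR^p}\ L(u_1,\dots,u_n)+\frac\lambda2|\beta|^2,\qquad\lambda\ge0,
\end{equation}
where $L:\RR^n\to\RR$ is convex and invariant under permutations within each class. Ordinary ERM has $L=\frac1n\sum_i\ell(u_i,y_i)$. Pairwise ranking losses and top-$k$ losses are other examples.

At a minimizer there is a subgradient $-\hat h/n\in\partial L(u)$ with $\frac1n\sum_i\hat h_iy_ix_i=\lambda\beta$. Applying the subgradient inequality to the exchange of $u_i$ and $u_j$ shows that $\hat h$ and $u$ are oppositely ordered within each class. We keep only these two properties.

\begin{Definition}[Convex ERM classifiers]\label{def:triple}
A \textbf{stationary triple} $(\beta,\hat h,\lambda)$ consists of $\beta\ne0$, $\hat h\in\RR^n\setminus\{0\}$ and $\lambda\ge0$ such that
\begin{equation}\label{eq:triple}
\frac1n\sum_{i=1}^n\hat h_iy_ix_i=\lambda\beta,\qquad(\hat h_i-\hat h_j)(u_i-u_j)\le0\quad\text{whenever }y_i=y_j.
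\end{equation}
The set of all such $\beta$ is $\mathcal B_n$. The triple is \textbf{normalized} if $|V_0^\T\beta|=\|\hat h\|_n=1$. The \textbf{profile} of $\beta$ is $\psi(\beta)=V_1^\T\beta/|V_0^\T\beta|\in\RR^q$.
\end{Definition}

Any triple with $V_0^\T\beta\ne0$ can be normalized by rescaling. The set $\mathcal B_n$ contains every nonzero minimizer of every problem~\eqref{eq:erm}, however $L$ and $\lambda$ were chosen, except when $\lambda=0$ and $u$ minimizes $L$ over all of $\RR^n$. That case must be excluded, as $L\equiv0$ shows. The hard-margin SVM and the minimum-norm interpolator also belong to $\mathcal B_n$.

\section{High-Dimensional Asymptotics of All Convex Losses}\label{sec:main}

Let $e=(e_1,\dots,e_q)$ and $Z=s+e$, and let $G\sim\mathcal N(0,1)$ be independent of $(y,Z)$. For $\psi\in\RR^q$ put
\[
r=\psi^\T Z+G,\qquad\cE(\psi)=\Pr(r\le0).
\]
We write $\av\phi=\alpha^{-1}\int\phi(t)\,\nu(dt)$. For $\theta,\lambda\ge0$, not both zero, let
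\[
T_j(\theta,\lambda)=\Big\langle\Big(\frac t{\theta t+\lambda}\Big)^j\Big\rangle,\qquad j=1,2.
\]

\paragraph{Self-consistent system of equations.}
A \textbf{state} $(\psi,\lambda,h)$ consists of $\psi\in\RR^q$, $\lambda\ge0$ and $h:\RR\times\{\pm1\}\to\RR$ such that each $h(\cdot,y)$ is nonincreasing and $1/\kappa$-Lipschitz, and
\begin{equation}\label{eq:state}
\begin{gathered}
\theta=-\E[h'(r,y)],\qquad\kappa=T_1(\theta,\lambda),\\
\E[h(r,y)Z]=\lambda A^{-1}\psi,\qquad T_2(\theta,\lambda)\,\E[h(r,y)^2]=1.
\end{gathered}
\end{equation}
The pair $(h,\lambda)$ can be multiplied by any positive constant. The state is \textbf{normalized} if $\E[h^2]=1$. The curve
\[
\Gamma_y=\{(t+\kappa h(t,y),\,h(t,y)):t\in\RR\}
\]
is the graph of $-\partial\ell(\cdot,y)$ for a closed convex function $\ell(\cdot,y)$, which we call the loss of the state. Equivalently, $h=({\rm prox}_{\kappa\ell}-{\rm id})/\kappa$. Thus~\eqref{eq:state} is the system of~\cite{ML}, written for margins, with the loss treated as an unknown.

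\begin{Theorem}[Simultaneous characterization]\label{th:main}
Let Assumptions~\ref{a:dist} and~\ref{a:hd} hold, and let $M<\infty$. There is a sequence $\delta_n\to0$ such that the following holds w.h.p. For \textbf{every} normalized stationary triple $(\beta,\hat h,\hat\lambda)$ with $|\psi(\beta)|\le M$, there is a normalized state $(\psi,\lambda,h)$ with
\begin{gather*}
|\psi(\beta)-\psi|+|\hat\lambda-\lambda|+\|V_0^\T\beta\|_\infty+|\Err(\beta)-\cE(\psi)|\le\delta_n,\\
d_{\rm BL}\Big(\frac1n\sum_{i=1}^n\delta_{(y_i,Z_i,u_i,\hat h_i)},\ {\rm Law}\big(y,Z,r+\kappa h(r,y),h(r,y)\big)\Big)\le\delta_n .
\end{gather*}
Here $Z_i$ is the vector of informative factors of $y_ix_i$. If Assumption~\ref{a:atom} also holds, there is an $M$ such that w.h.p.\ every $\beta\in\mathcal B_n$ satisfies $|V_1^\T\beta|\le M|V_0^\T\beta|$. The conclusion then covers all of $\mathcal B_n$.
\end{Theorem}

In particular, every non-separable objective behaves like a separable one. No convex loss can make the classifier concentrate on a noise factor, so universality with respect to the noise factors is uniform in the loss. The order condition in~\eqref{eq:triple} is essential: without it, every $\beta$ is stationary once $n>p$.

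\begin{Remark}[Other label models]\normalfont
The proof of the first assertion uses only that the pairs $(y_i,Z_i)$ are i.i.d., square integrable and independent of the noise factors of $y_ix_i$. It therefore also covers dependent or skewed informative factors, and binary single-index or multi-index models with isotropic Gaussian features.
\end{Remark}

\paragraph{The attainable region.}
Let $\cR$ be the set of all $\psi$ that belong to a state. For $\alpha>1$, let $\cR_0$ be the set of those that belong to a state with $\lambda=0$. Membership is decided by a one-parameter family of convex quadratic programs: $\psi\in\cR$ if and only if, for some $(\theta,\lambda)$ with $T_2(\theta,\lambda)=1$,
\begin{equation}\label{eq:QP}
\min\Big\{\E[h(r)^2]\ :\ 0\le-h'\le\frac1{T_1(\theta,\lambda)},\ \ \E[h'(r)]=-\theta,\ \ \E[h(r)Z]=\lambda A^{-1}\psi\Big\}\le1 .
\end{equation}
Indeed, averaging a normalized state over $y$ gives a feasible $h$ with $\E[h^2]\le1$. Conversely, adding a multiple of $y-\E y$ to such an $h$ raises $\E[h^2]$ to $1$ and preserves the constraints.

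The loss of a state may be infinite or flat in places, so we smooth it. Given a normalized state and $\eps\in(0,1)$, define $\ell_\eps$ by
\begin{equation}\label{eq:smooth}
v=-\ell_\eps'(u,y)\iff\big(u+\eps(v-c),\ v+\eps(u-c)\big)\in\Gamma_y .
\end{equation}
Here $c\in\{0,\pm1\}$ is chosen so that $c\,\E[r+(1+\kappa)h]\ge0$ and $(-\eps c,-\eps c)\notin\Gamma_1$. This is possible because $\Gamma_1$ meets the diagonal only once. Solving for $(u,v)$ shows that $\ell_\eps'(\cdot,y)$ is defined on all of $\RR$ and has slopes in $[\eps,1/\eps]$. The choice of $c$ gives $\ell_\eps'(0,1)\ne0$.

\begin{Theorem}[Limit shape and optimal loss]\label{th:shape}
Let Assumptions~\ref{a:dist}--\ref{a:atom} hold.
\begin{enumerate}
\item[(i)] The region $\cR$ is compact, and $\{\psi(\beta):\beta\in\mathcal B_n\}\to\cR$ in Hausdorff distance, in probability.
\item[(ii)] In probability, $\inf_{\beta\in\mathcal B_n}\Err(\beta)\to\min_{\psi\in\cR}\cE(\psi)$.
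\item[(iii)] Every $\psi\in\cR$ belongs to a normalized state for which $\lambda>0$ or $\alpha>1$. Fix such a state and $\delta>0$. For all small enough $\eps$, ERM with loss $\ell_\eps$ and penalty $\lambda$ satisfies $|\psi(\hat\beta)-\psi|+|\Err(\hat\beta)-\cE(\psi)|\le\delta$ w.h.p.
\end{enumerate}
For $\alpha>1$, the same statements hold for triples and states with $\lambda=0$, with $\cR_0$ in place of $\cR$.
\end{Theorem}

This answers (Q3). One minimizes $\cE(\psi)$ subject to~\eqref{eq:QP} and reads off the loss from~\eqref{eq:smooth}. As $\eps\to0$, its error approaches that of the best convex objective chosen in hindsight.

\section{Implications for the Choice of Loss}\label{sec:loss}

In this section the informative factors have no atoms, so Theorem~\ref{th:shape} applies at every $\alpha$.

\subsection{Optimality of the Square Loss}

Consider the square loss with penalty $\lambda>0$, or with $\lambda=0$ and $\alpha>1$. Let $\tau\ge0$ be the solution of $\lambda=\tau(1-T_1(1,\tau))$ with $T_1(1,\tau)<1$. As checked in Appendix~\ref{app:square}, the profile converges to
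\begin{equation}\label{eq:LS}
\psi^\tau=\eta\,Q_\tau s,\qquad Q_\tau=(I+\tau A^{-1})^{-1},\qquad\eta=\Big(\frac{T_2(1,\tau)^{-1}-1}{1+|Q_\tau s|^2}\Big)^{1/2}.
\end{equation}
Let $\mathcal P$ be the closure of this path. Its endpoint $\psi^\infty=As/\av{t^2}^{1/2}$ is the profile of the averaging classifier $\sum_iy_ix_i$. We call the \emph{tuned} square loss optimal if $\min_{\mathcal P}\cE=\min_\cR\cE$. We call the \emph{unregularized} square loss optimal if $\cE(\psi^0)=\min_{\cR_0}\cE$.

\begin{Theorem}[Gaussian versus non-Gaussian factors]\label{th:square}
Let $q$, $A$ and $\nu$ be arbitrary.
\begin{enumerate}
\item[(i)] If $e_1,\dots,e_q$ are Gaussian, then $\cR\subset\{c\psi:\psi\in\mathcal P,\ |c|\le1\}$, and $\cR_0$ lies in the segment $[-\psi^0,\psi^0]$. The tuned square loss is optimal at every $\alpha$, and the unregularized one at every $\alpha>1$.
\item[(ii)] Otherwise, the unregularized square loss is optimal for at most finitely many $\alpha$ in each bounded interval $(1,\alpha_0]$.
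\item[(iii)] Suppose $e_1,\dots,e_q$ share a non-Gaussian law with all moments finite, and the $s_k$ are distinct. Then, for every $\alpha>1$, $\cR_0$ contains a neighborhood of $\psi^0$ in $\RR^q$.
\end{enumerate}
\end{Theorem}

Items (i) and (iii) give the breakdown of universality a geometric form. With Gaussian factors, all convex objectives together sweep out a set of dimension at most two. With non-Gaussian factors the set can have full dimension $q$.

A tuned penalty changes the answer to (Q1).

\begin{Theorem}[Tuned square loss]\label{th:tuned}
Let $\nu=\delta_1$, and let the informative factors have unimodal densities.
\begin{enumerate}
\item[(i)] If $A=I_q$ and some informative factor is not Gaussian, the tuned square loss is optimal for at most finitely many $\alpha$ in each bounded interval $(0,\alpha_0]$.
\item[(ii)] Let $q=1$, and let $f$ be the density of $e_1$. The tuned square loss is optimal at every $\alpha$ if and only if $f$ is Gaussian or
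\begin{equation}\label{eq:stein}
f(t)\le A\int_t^\infty xf(x)\,dx\qquad\text{for almost every }t.
\end{equation}
Under~\eqref{eq:stein}, the averaging classifier is optimal.
\end{enumerate}
\end{Theorem}

\begin{Remark}[Non-Gaussianity that no convex loss can use]\normalfont
Condition~\eqref{eq:stein} says that the Stein kernel of $e_1$ is at least $1/A$. For a Laplace factor the kernel is $1/2+|t|/\sqrt2$, so the condition holds exactly when $A\ge2$. The test margins are then non-Gaussian, yet no convex objective beats the tuned square loss at any sample ratio.
\end{Remark}

\subsection{Dependence of the Optimal Loss on the Sample Ratio}

Call two losses \emph{equivalent} if $\ell_2(u)=c_1\ell_1(c_2u)+c_3$ with $c_1,c_2>0$. Equivalent losses give the same decision rules, after rescaling $\lambda$.

\begin{Theorem}[No loss is optimal on a range of sample ratios]\label{th:ratio}
Let $q=1$, and let $e_1$ have a unimodal density. Consider either unregularized ERM with $\alpha>1$ and any $\nu$, or ridge-regularized ERM with $\nu=\delta_1$. At each $\alpha$ the optimal normalized state is unique, and its loss $\ell^*_\alpha$ does not depend on $y$. If $e_1$ is not Gaussian, then any non-affine loss is equivalent to $\ell^*_\alpha$ for at most countably many $\alpha$.
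\end{Theorem}

An affine $\ell_\alpha^*$ corresponds to the averaging classifier and never occurs without regularization. By Theorem~\ref{th:main}, uniqueness has a concrete meaning. The normalized pairs $(u_i,\hat h_i)$ of any asymptotically optimal convex procedure trace out the graph of $-\partial\ell^*_\alpha$.

\section{Concluding Remarks}\label{sec:concl}

For linear factor mixtures, the self-consistent equations follow from stationarity and the ordering of gradients alone. They therefore hold for all convex losses at once, and the choice of a loss becomes the choice of a point in a deterministic region.

Several limitations remain. The proof uses compactness and gives no rate. Theorem~\ref{th:shape} excludes purely discrete informative factors when $\alpha\ge1$, although the first part of Theorem~\ref{th:main} covers them. Theorems~\ref{th:tuned} and~\ref{th:ratio} do not classify all multi-factor models with general covariance. Finally, the argument relies on the order of the real line, so vector-valued scores would need a new idea.

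\begin{thebibliography}{99}\small
\bibitem{BBEY} D. Bean, P. Bickel, N. El Karoui, B. Yu. Optimal M-estimation in high-dimensional regression. \emph{PNAS}, 2013.
\bibitem{BK} P. Bellec, T. Koriyama. Error estimation and adaptive tuning for unregularized robust M-estimator. arXiv:2312.13257.
\bibitem{BK2} P. Bellec, T. Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. Preprint, 2023.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{CM} M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 2022.
\bibitem{EBBLY} N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. \emph{PNAS}, 2013.
\bibitem{FKXS} O. Feng, Y.-C. Kao, M. Xu, R. Samworth. Optimal convex M-estimation via score matching. arXiv:2403.16688.
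\bibitem{Gor} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 1985.
\bibitem{HS} Q. Han, Y. Shen. Universality of regularized regression estimators in high dimensions. \emph{Ann. Statist.}, 2023.
\bibitem{Lat} R. Lata{\l}a. Some estimates of norms of random matrices. \emph{Proc. AMS}, 2005.
\bibitem{Luk} E. Lukacs. \emph{Characteristic Functions}, 2nd ed. Griffin, 1970.
\bibitem{ML19} X. Mai, Z. Liao. High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss. arXiv:1905.13742.
\bibitem{ML} X. Mai, Z. Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609.
\bibitem{MM} L. Miolane, A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.}, 2021.
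\bibitem{MS} A. Montanari, B. Saeed. Universality of empirical risk minimization. arXiv:2202.08832.
\bibitem{MZ} A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.
\bibitem{OT} S. Oymak, J. Tropp. Universality laws for randomized dimension reduction, with applications. \emph{Inf. Inference}, 2018.
\bibitem{TPT20} H. Taheri, R. Pedarsani, C. Thrampoulidis. Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. arXiv:2006.08917.
\bibitem{TPT21} H. Taheri, R. Pedarsani, C. Thrampoulidis. Sharp guarantees and optimal performance for inference in binary and Gaussian-mixture models. \emph{Entropy}, 2021.
\bibitem{TAH} C. Thrampoulidis, E. Abbasi, B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
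\bibitem{YLTL} C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.
\bibitem{ZLTL} T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.
\end{thebibliography}

\appendix
\section{Proofs}

\textbf{Notations.} Put $d=p-q$, $D=\Sigma_0^{-1}$ and $\omega_i=(y_i,Z_i)$. Let $W\in\RR^{n\times d}$ have the noise factors of $y_ix_i$ as its $i$th row. By symmetry of the $e_k$, the $\omega_i$ are i.i.d.\ copies of $\omega=(y,Z)$, and $W$ is independent of them, with independent symmetric standardized entries. For $\beta\in\RR^p$ we write $\psi=V_1^\T\beta$ and $w=V_0^\T\beta$. Then $|\beta|\asymp|\psi|+|w|$ and $u_i=\psi^\T Z_i+(Ww)_i$. The equation in~\eqref{eq:triple} becomes
\begin{equation}\label{eq:kkt}
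V_1^\T V_1\,\frac1n\sum_i\hat h_iZ_i=\lambda\psi,\qquad\frac1n\Sigma_0W^\T\hat h=\lambda w.
\end{equation}
For $\phi\in L^2(\nu)$, put $N_0(\phi)=\av{\phi^2}^{1/2}$ and $N_1(\phi)=\av{\phi^2/t}^{1/2}$. Constants $C$ do not depend on $n$.

\subsection{Proof of Theorem~\ref{th:main}}

\subsubsection{Main idea and key steps}

Suppose for a moment that $W$ is Gaussian and $\lambda=0$. Let $(\Xi,H)$ have the limiting empirical law of $((Ww)_i,\hat h_i)$. For any unit vector $w$, one can couple $\Xi$ with a Gaussian $G_1$ so that $\|\Xi-G_1\|\le\alpha^{-1/2}$. For any normalized $\hat h\in\ker W^\T$, one can couple $H$ with a Gaussian $G_2$ so that $-\E[HG_2]\ge\alpha^{-1/2}$. Both optimal couplings are monotone. Since $\Xi$ and $H$ are oppositely ordered given $\omega$, we may take $G_1=G_2=G$. As $\av{\hat h,Ww}_n=0$,
\[
\alpha^{-1/2}\le\E[H(\Xi-G)]\le\|\Xi-G\|\le\alpha^{-1/2}.
\]
Equality in Cauchy--Schwarz gives $\Xi=G+\alpha^{-1/2}H$, the relation usually obtained by leaving one sample out.

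\textbf{Key steps:}
\begin{enumerate}
\item Compare $W$ with a Gaussian matrix on delocalized vectors.
\item Bound the empirical law of $Ww$, for all $w$.
\item Bound $W^\T\hat h$ from below, for all $\hat h$.
\item Pass to the limit in these bounds.
\item Show that a stationary triple makes both bounds tight, and identify the equality case.
\item Bound the profiles under Assumption~\ref{a:atom}.
\end{enumerate}

\subsubsection{Detailed proof of Theorem~\ref{th:main}}

We use four standard tools.

\emph{(T1) Truncation.} We have $\|W\|\le C\sqrt n$ in mean and w.h.p. Let $\bar W$ have entries $W_{ij}1_{|W_{ij}|\le K}$, rescaled to unit variance. For any $\eta>0$ and large enough $K$, $\|W-\bar W\|\le\eta\sqrt n$ in mean and w.h.p. The bounds in mean follow from Lata{\l}a's inequality~\cite{Lat}, which gives $\E\|X\|\le C\sqrt n\max_{ij}(\E X_{ij}^4)^{1/4}$ for independent centered entries. The bounds w.h.p.\ follow from Talagrand's convex concentration inequality~\cite{BLM}, since w.h.p.\ all entries are at most $n^{1/2-c}$ for some $c>0$.

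\emph{(T2) Quadratic forms.} Let $m\in\RR^d$ have independent centered entries of variance $\rho^2/n$ and fourth moment $O(n^{-2})$. Let $N$ be deterministic with $\|N\|\le C$. Expanding moments gives $\E(m^\T Nm-\rho^2\tr N/n)^2=O(1/n)$ and $\E(Nm)_j^4=O(n^{-2})$.

\emph{(T3) Gordon's inequality}~\cite{Gor,TAH}. Let $\widetilde W\in\RR^{n\times d}$, $g\in\RR^n$ and $\tilde g\in\RR^d$ be independent and standard Gaussian. Consider a min--max of $\av{b,\widetilde Ww}_n+R$ over compact sets, where one player chooses $b$ and the other $w$, with $\|b\|_n,|w|\le L$. The term $R$ is deterministic and continuous, and may involve further variables of either player. The expected value is at least the one obtained on replacing $\av{b,\widetilde Ww}_n$ by $|w|\av{g,b}_n+\|b\|_n\tilde g^\T w/\sqrt n$, minus $L^2/\sqrt n$.

\emph{(T4) Couplings given $\omega$.} Fix the law of $(\omega,X)$ and the law of a variable $\zeta$ independent of $\omega$, both square integrable. By Hoeffding's covariance identity, $\E[X\zeta]$ is maximized exactly when $X$ and $\zeta$ are comonotone given $\omega$. Let $d_\omega(X,\zeta)$ be the value of $\|X-\zeta\|$ in that coupling. Put $f^\flat(\omega,t)=\inf_\xi[f(\omega,\xi)+(\xi-t)^2]$. Then
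\begin{equation}\label{eq:dual}
d_\omega(X,\zeta)^2=\sup_{f\in\mathcal F}\ \E f^\flat(\omega,\zeta)-\E f(\omega,X).
\end{equation}
Here $\mathcal F\subset C_c^\infty$ is a fixed countable family such that every bounded continuous function is a bounded, locally uniform limit of its members. This is Kantorovich duality~\cite[Theorem 5.10]{Vil} for the lower semicontinuous cost equal to $(\xi-t)^2$ if $\omega=\omega'$ and to $+\infty$ otherwise.

\paragraph{Step 1: comparison.}
The next lemma is of a familiar type~\cite{OT,HS,MS}. We prove the form that we need. The separate treatment of large coordinates in Steps 2 and 3 follows an idea of~\cite{OT}.

\begin{Lemma}\label{lem:comp}
Let $\mathcal W\subset\{|w|\le L,\ \|w\|_\infty\le\eps\}$ and $\mathcal U\subset[-L,L]^n$ be nonempty. Let $\Phi(W)$ be one of
\[
\inf_{w\in\mathcal W}\frac1n\sum_if_i((Ww)_i),\qquad\inf_{b\in\mathcal U}\sup_{w\in\mathcal W}\big[\av{b,Ww}_n+R_1(b)+R_2(w)\big],
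\]
where the first three derivatives of each $f_i$ are bounded by $L$, and $R_1,R_2$ are bounded. Then $|\E\Phi(W)-\E\Phi(\widetilde W)|\le\Delta_L(\eps)$, where $\Delta_L(\eps)\to0$ as $\eps\to0$, uniformly in $n$, the sets and the functions.
\end{Lemma}

\begin{proof}
The map $\Phi$ is $L^2/\sqrt n$-Lipschitz in operator norm. By (T1), we may assume $|W_{ij}|\le K$ at a cost that is small for large $K$. In the terms involving $W$, round $w$ and $b$ to $\eta$-nets of $\mathcal W$ and $\mathcal U$, and optimize $R_1,R_2$ over points with the same rounding. This costs $O(\eta)$ in expectation and leaves
\[
\frac1n\min_a\max_cH_{ac},\qquad H_{ac}=\sum_if_i^{ac}((Ww^{ac})_i).
\]
The indices take at most $e^{Cn}$ values, $w^{ac}\in\mathcal W$, and the $f_i^{ac}$ obey the same derivative bounds.

Put $S_a=\sum_ce^{tH_{ac}}$ and $F=-(tn)^{-1}\log\sum_aS_a^{-1}$. Then $F$ is within $2C/t$ of the min--max. Let $\pi$ be the probability measure proportional to $S_a^{-2}e^{tH_{ac}}$. We have $|\partial_{ij}^kH_{ac}|\le L|w_j^{ac}|^k$ for $k\le3$. The chain rule and H\"older's inequality give
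\[
|\partial_{ij}^3F|\le C_{t,L}\,\pi(|w_j|^3)/n.
\]
Changing one entry by at most $2K$ changes $\pi$ by a factor at most $e^{8tLK\eps}$.

Differentiate $\E F(\sqrt\vartheta\,W+\sqrt{1-\vartheta}\,\widetilde W)$ in $\vartheta$. Integrate by parts in $\widetilde W_{ij}$, and for $X=W_{ij}$ use $|\E[X\varphi(X)]-\E\varphi'(X)|\le2K\sup_{[-K,K]}|\varphi''|$. The second derivatives of $F$ cancel. For $\eps\le1$, the remainder is at most $C_{t,L,K}\,\E\,\pi(\sum_j|w_j|^3)\le C_{t,L,K}L^2\eps$. Since $K,\eta,t$ are chosen before $\eps$, the lemma follows.
\end{proof}

\paragraph{Step 2: the margins.}
For a unit vector $w$ and $\eps>0$, let $S=\{j:|w_j|>\eps\}$ and $\sigma=|w_{S^c}|$. Let $\zeta_w=\sum_{j\in S}w_je_{q+j}$, independent of $(\omega,G)$.

\begin{Lemma}\label{lem:P}
Fix $f\in\mathcal F$, $\eps,\eta>0$, and $\theta,\lambda\ge0$ not both zero. Let $L\ge1$ bound the first three derivatives of $f$. W.h.p., every unit vector $w$ satisfies
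\[
\frac1n\sum_if(\omega_i,(Ww)_i)\ge\E f^\flat(\omega,\zeta_w+\sigma G)-T_1(\theta,\lambda)\,(\theta\sigma^2+\lambda w^\T Dw)-\Delta_L(\eps)-\eta .
\]
\end{Lemma}

\begin{proof}
Put $\varrho=\theta\sigma^2+\lambda w^\T Dw$. Partition the sphere into cells on which $S$ is constant and $(w_S,\sigma,\varrho)$ varies by at most $1/n$. Since $|S|\le\eps^{-2}$, polynomially many cells suffice. In one cell, freeze $w_S$ at a value $v$, at a cost $o(1)$. Set $f_i(t)=f(\omega_i,(W_Sv)_i+t)$, where $W_S$ consists of the columns in $S$. Let $\Phi$ be the infimum over the cell of $\frac1n\sum_if_i((Ww')_i)$, where $w'=w_{S^c}$.

Changing one sample changes $\Phi$ by $O(1/n)$. By McDiarmid's inequality and a union bound, it suffices to bound $\E\Phi$ from below, uniformly over cells. Condition on the $\omega_i$ and on $W_S$, and make the other columns Gaussian by Lemma~\ref{lem:comp}. The map $\xi\mapsto\frac1n\sum_if_i(\xi_i)$ is $L$-Lipschitz for $\|\cdot\|_n$, so
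\[
\Phi(\widetilde W)=\inf_{w',\xi}\ \max_{\|b\|_n\le L}\ \frac1n\sum_if_i(\xi_i)+\av{b,\widetilde Ww'-\xi}_n .
\]
Apply (T3) with $\xi$ in a ball, and let the radius grow. With $K_*=\sup_{w'}|\tilde g^\T w'|/\sqrt n$, the auxiliary problem is at least
\begin{align*}
\inf_{w',\xi}\ \frac1n\sum_if_i(\xi_i)+L\big(\|\xi-|w'|g\|_n-K_*\big)_+
&\ge\inf_{w'}\ \inf_{\|\xi-|w'|g\|_n\le K_*}\frac1n\sum_if_i(\xi_i)\\
&\ge\inf_{w'}\frac1n\sum_if_i^\flat(|w'|g_i)-K_*^2 .
\end{align*}
The first term has expectation $\E f^\flat(\omega,\zeta_w+\sigma G)+o(1)$.

It remains to bound $K_*$. Let $P=\theta I+\lambda D$ and $E=P^{-1/2}\RR^S$, and write $\Pi$ for orthogonal projections. The matrix $P^{-1/2}(P-\theta\Pi_S)P^{-1/2}$ is positive semidefinite and equals the identity on $E^\perp$. Hence $|\Pi_{E^\perp}P^{1/2}w|^2\le w^\T(P-\theta\Pi_S)w=\varrho$, and
\[
|\tilde g^\T w'|\le|P^{-1/2}\tilde g|\sqrt\varrho+C|\Pi_EP^{-1/2}\tilde g|+|\tilde g_S|.
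\]
The last two terms are bounded in $L^2$, and $\tr P^{-1}/n\to T_1(\theta,\lambda)$. So $\E K_*^2\le T_1(\theta,\lambda)\varrho+o(1)$.
\end{proof}

\paragraph{Step 3: the gradients.}
For $f\in\mathcal F$ and $b\in\RR^n$, put
\[
\vartheta_f(b)=\tfrac12\Big(1+\|b\|_n^2-\E f^\flat(\omega,G)+\frac1n\sum_if(\omega_i,b_i)\Big)_+ .
\]
Since $(g_i+b_i)^2\ge f^\flat(\omega_i,-g_i)-f(\omega_i,b_i)$, the law of large numbers gives
\begin{equation}\label{eq:gb}
-\av{g,b}_n\le\vartheta_f(b)+\epsilon_n\quad\text{for all }b,\qquad\E|\epsilon_n|\to0.
\end{equation}

\begin{Lemma}\label{lem:D}
Fix $f\in\mathcal F$, a polynomial $\phi$, and $L,\eta>0$. There is $\delta>0$ such that w.h.p.
\[
N_1(\phi)\,\Big|\frac1n\Sigma_0^{1/2}W^\T(b+c)\Big|\ge\|b+c\|_n^2\,\av\phi-N_0(\phi)\,\vartheta_f(b)-\eta
\]
for all $b,c\in\RR^n$ with disjoint supports, $\|b\|_\infty\le L$, $|{\rm supp}\,c|\le\delta n$ and $\|b+c\|_n\le1$.
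\end{Lemma}

\begin{proof}
By (T1), assume $|W_{ij}|\le K$. For a small $\eta'$ and a large $L'$, let
\[
\mathcal W=\{w:\ \|w\|_\infty\le2L'/\sqrt n,\ \ |w|\le N_0+\eta',\ \ |D^{1/2}w|\le N_1+\eta'\}.
\]
Fix a set $J$ and a vector $c$ supported in $J$ with $\|c\|_n\le1$. Define
\[
\Phi=\min_b\max_{w\in\mathcal W}\ \av{b+c,Ww}_n-\|b+c\|_n^2\av\phi+N_0\vartheta_f(b),
\]
where $b$ vanishes on $J$, $\|b\|_\infty\le L$ and $\|b+c\|_n\le1$. Condition on the $\omega_i$ and on the rows in $J$. By Lemma~\ref{lem:comp} and (T3), we get a lower bound on the expectation of $\Phi$, up to $o(1)$, on replacing $\av{b+c,Ww}_n$ by
\[
m^\T w+|w|\av{g,b}_n,\qquad m=\|b\|_n\,\tilde g/\sqrt n+W^\T c/n.
\]

The vector $m$ satisfies (T2) with $\rho=\|b+c\|_n\le1$. For $w=\phi(\Sigma_0)m$, therefore,
\[
m^\T w=\rho^2\av\phi+o_P(1),\qquad|w|=\rho N_0+o_P(1),\qquad|D^{1/2}w|=\rho N_1+o_P(1).
\]
These estimates are uniform in $b$, because the quadratic forms are polynomials in $\|b\|_n\in[0,1]$. Now clip the entries of $\phi(\Sigma_0)\tilde g/\sqrt n$ and of $\phi(\Sigma_0)W^\T c/n$ at $L'/\sqrt n$. By (T2) this moves $w$ by $O(1/L')$ in $L^2$. Hence, for large $L'$ and $n$, with probability at least $1-\eta'$ the clipped vector lies in $\mathcal W$ and has $m^\T w\ge\rho^2\av\phi-\eta'$, for every $b$. Otherwise use $w=0$. With~\eqref{eq:gb}, this gives
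\[
\E[\Phi\mid\omega_1,\dots,\omega_n]\ge-C\eta'
\]
for all $J$ and $c$, on one event of high probability.

Changing $W_{ij}$ changes $\Phi$ by at most $4KL'(L+|c_i|)n^{-3/2}$, and the squares of these bounds sum to $O(1/n)$. By McDiarmid's inequality, $\Phi\ge-2C\eta'$ except with conditional probability $e^{-c_0n}$, where $c_0>0$ does not depend on $J$, $c$ or $\delta$. For each $J$ with $|J|\le\delta n$, take a net in which every $c$ has an $\eta'$-approximation of no larger norm. For small $\delta$ there are at most $e^{c_0n/2}$ pairs $(J,c)$, so a union bound applies. Finally, on $\mathcal W$,
\[
\av{b+c,Ww}_n\le(N_1+\eta')\,|\Sigma_0^{1/2}W^\T(b+c)|/n .
\]
Both sides of the claim are Lipschitz in $c$ when $\|W\|\le C\sqrt n$. Taking $\eta'$ small finishes the proof.
\end{proof}

\paragraph{Step 4: limiting bounds.}
Consider the following countable list of statements, with rational parameters and tolerances.
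\begin{itemize}
\item The conclusions of Lemmas~\ref{lem:P} and~\ref{lem:D} hold, and $\|W\|\le C\sqrt n$.
\item The empirical law of the $\omega_i$ and its second moment are close to their limits.
\item The vector $m=\Sigma_0W^\T(k(\omega_i))_i/n$ has $|m|^2$ close to $\av{t^2}\E k^2$, and $\|m\|_\infty$ is small. Here $k$ ranges over a countable set of bounded continuous functions dense in $L^2(\omega)$.
\end{itemize}
Each holds w.h.p., the last by (T2). A diagonal argument gives events $\Omega_n$ with $\Pr(\Omega_n)\to1$ such that each statement holds on $\Omega_n$ for all large $n$. From now on we fix an arbitrary sequence of samples in $\Omega_n$, and pass freely to subsequences. Three facts follow.

\emph{(a)} Let $w$ be unit vectors with $w^\T Dw\to a$, and let the empirical law of $(\omega_i,(Ww)_i)$ converge weakly to that of $(\omega,\Xi)$. For each rational $\eps$ we may assume that $\sigma\to\sigma_\eps$ and that $\zeta_w\to\zeta_\eps$ in law. As $\eps\downarrow0$, $\sigma_\eps$ decreases to some $\sigma_0$. Let $\zeta_0$ be a limit point of $\zeta_\eps$. Fourth moments are bounded, so $\zeta_0$ is centered with variance $1-\sigma_0^2$. Let $\zeta$ have the law of the independent sum $\zeta_0+\sigma_0G$. By Lemma~\ref{lem:P} and~\eqref{eq:dual},
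\begin{equation}\label{eq:P}
d_\omega(\Xi,\zeta)^2\le T_1(\theta',\lambda')(\theta'\sigma_0^2+\lambda'a)\qquad\text{for all }\theta',\lambda'\ge0\text{ not both zero}.
\end{equation}
Note that $\sigma_0=1$ if and only if $\|w\|_\infty\to0$.

\emph{(b)} Let $\|\hat h\|_n=1$, and let the empirical law of $(\omega_i,\hat h_i)$ converge weakly to that of $(\omega,H)$. Let $\theta(H)$ be the maximum of $-\E[HG]$ over couplings with $G$ independent of $\omega$. Then
\begin{equation}\label{eq:D}
N_1(\phi)\,\liminf\Big|\frac1n\Sigma_0^{1/2}W^\T\hat h\Big|\ge\av\phi-\theta(H)N_0(\phi)\qquad\text{for all }\phi\in L^2(\nu).
\end{equation}
To see this, take $L<L_1$ that are not atoms of $|H|$. Put $b=\hat h1_{|\hat h|\le L}$, $c=\hat h1_{|\hat h|>L_1}$ and $H_L=H1_{|H|\le L}$. Then $|{\rm supp}\,c|\le n/L_1^2$, and $\limsup\|\hat h-b-c\|_n\le\|H-H_L\|$ whatever $L_1$ is. By~\eqref{eq:dual},
\[
\inf_f\lim_n\vartheta_f(b)=\theta(H_L)\le\theta(H)+\|H-H_L\|.
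\]
Choose $L$ large, then $f$ and $\eta$, and then $L_1$ large enough for Lemma~\ref{lem:D} to apply. This proves~\eqref{eq:D} for polynomials, which are dense in $L^2(\nu)$.

\emph{(c)} Suppose in (b) that $H$ is a function of $\omega$ and $\E H^2=1$. Then $\|\hat h-(k(\omega_i))_i\|_n\to\|H-k(\omega)\|$ for each $k$ above. By approximation, $m=\Sigma_0W^\T\hat h/n$ satisfies $|m|^2\to\av{t^2}$ and $\|m\|_\infty\to0$.

\paragraph{Step 5: the equality case.}
Take any sequence of normalized stationary triples with bounded profiles. It suffices to show that a subsequence converges to a normalized state, because the uniform statement then follows by contradiction.

The penalties are bounded by~\eqref{eq:kkt}. We may thus assume that the profile, the penalty and $w^\T Dw$ converge to $\psi$, $\lambda$ and $a>0$. We may also assume that the empirical law of $(\omega_i,(Ww)_i,\hat h_i)$ converges weakly to that of $(\omega,\Xi,H)$, with $\E H^2\le1$. Put $U=\psi^\T Z+\Xi$. The $|Z_i|^2$ are uniformly integrable, so~\eqref{eq:kkt} gives $\E[HZ]=\lambda A^{-1}\psi$.

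The order condition passes to the limit. Given $y$, any two points $(u,v)$ and $(u',v')$ in the support of $(U,H)$ satisfy $(u-u')(v-v')\le0$. Apply Fatou's lemma to the average of $-(u_i-u_j)(\hat h_i-\hat h_j)\ge0$ over pairs in one class. The class means converge, so we obtain $\E[HU]\ge\limsup\av{\hat h,u}_n$. Since $\av{\hat h,Ww}_n\to\lambda a$ by~\eqref{eq:kkt},
\begin{equation}\label{eq:fatou}
\E[H\Xi]\ge\lambda a.
\end{equation}

Given $\omega$, the variables $\Xi$ and $-H$ are comonotone. Using conditional quantile functions, we realize $\Xi$, $-H$ and $\zeta$ as nondecreasing functions of one Gaussian $G$ independent of $\omega$. By (T4), $\|\Xi-\zeta\|=d_\omega(\Xi,\zeta)$ and $\theta:=\theta(H)=-\E[HG]\ge0$. We claim that
\begin{equation}\label{eq:strict}
-\E[H\zeta]\ge\sigma_0\theta,\quad\text{with strict inequality if $\theta>0$ and $\sigma_0<1$.}
\end{equation}
The right side is the value of the competing coupling $\zeta_0+\sigma_0G$, with $\zeta_0$ independent of $(\omega,G)$. This gives the inequality. If $\theta>0$, then for a set of $\omega$ of positive probability there is $g_0$ such that $H(g)>H(g')$ whenever $g<g_0<g'$. If also $\sigma_0<1$, then $\zeta_0$ is not constant. Taking $g,g'$ close to $g_0$ shows that $\zeta_0+\sigma_0G$ is not comonotone with $-H$. So (T4) gives strictness.

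By~\eqref{eq:kkt} and~\eqref{eq:D},
\begin{equation}\label{eq:D2}
\av\phi\le\theta N_0(\phi)+\lambda\sqrt a\,N_1(\phi)\qquad\text{for all }\phi.
\end{equation}
In particular $(\theta,\lambda)\ne0$. Suppose $\sigma_0=0$. Then~\eqref{eq:P} with $\lambda'=0$ gives $\Xi=\zeta$, and~\eqref{eq:fatou} and~\eqref{eq:strict} force $\lambda=\theta=0$. Hence $\sigma_0>0$.

Let $\phi$ maximize $\av\phi$ subject to $N_0(\phi)\le\sigma_0$ and $N_1(\phi)\le\sqrt a$, and let $\kappa>0$ be the maximum. The Lagrange conditions give $\phi=t/(\theta't+\lambda')$ for some $\theta',\lambda'\ge0$, with $\kappa=T_1(\theta',\lambda')=\theta'\sigma_0^2+\lambda'a$. Combining~\eqref{eq:D2}, \eqref{eq:fatou}, \eqref{eq:strict} and~\eqref{eq:P},
\[
\kappa\le\theta N_0(\phi)+\lambda\sqrt a\,N_1(\phi)\le\theta\sigma_0+\lambda a\le\E[H(\Xi-\zeta)]\le\|H\|\,\|\Xi-\zeta\|\le\kappa .
\]
All five inequalities are therefore equalities. The last two give $\E H^2=1$ and $\Xi=\zeta+\kappa H$. The second gives $N_0(\phi)=\sigma_0$ if $\theta>0$, and $N_1(\phi)=\sqrt a$ if $\lambda>0$. The first says that $\phi$ attains equality in~\eqref{eq:D2}, and differentiating there gives $\phi=t/(\theta t/\sigma_0+\lambda)$.

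If $\theta>0$, the third equality and~\eqref{eq:strict} give $\sigma_0=1$, and then $N_0(\phi)=1$. If $\theta=0$, then $\lambda>0$ and $H$ is a function of $\omega$. In that case (c) and~\eqref{eq:kkt} give $\sigma_0=1$ and $\lambda^2=\av{t^2}$. In both cases
\[
\|w\|_\infty\to0,\qquad\zeta=G,\qquad\kappa=T_1(\theta,\lambda),\qquad T_2(\theta,\lambda)=1.
\]

Thus $U-\kappa H=\psi^\T Z+G=r$. Given $y$, the increments of $U$ and $-\kappa H$ along the support have the same sign and add up to the increment of $r$. Hence $H=h(r,y)$, with $h(\cdot,y)$ nonincreasing and $1/\kappa$-Lipschitz. Stein's lemma gives $\theta=-\E h'(r,y)$, so $(\psi,\lambda,h)$ is a normalized state. Finally, the Berry--Esseen theorem gives $|\Err(\beta)-\cE(\psi(\beta))|\le C\|w\|_\infty$.

\paragraph{Step 6: bounded profiles.}
Suppose no $M$ works on $\Omega_n$ for all large $n$. Then there is a sequence of triples with $\|\hat h\|_n=1$, $V_1^\T\beta\to\psi\ne0$ and $w\to0$. By~\eqref{eq:kkt}, the penalties are bounded and $W^\T\hat h/n\to0$. Taking $\phi=1$ in~\eqref{eq:D} gives $\theta(H)\ge\alpha^{-1/2}$.

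On the other hand, $H$ and $\psi^\T Z$ are oppositely ordered given $y$. So $H$ is a function of $\omega$ outside the event $E$ that $\psi^\T Z$ hits an atom of its law. Hence $\theta(H)\le\Pr(E)^{1/2}$. The atomic mass of an independent sum is at most that of each summand, so $\Pr(E)<1/\alpha$ by Assumption~\ref{a:atom}. This contradiction completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:shape}}

We continue to work on the events $\Omega_n$. We first show that a smooth loss keeps the scale of the solution under control.

\begin{Lemma}\label{lem:scale}
Let $\ell'(\cdot,y)$ have slopes in $[\eps,1/\eps]$, with $\ell'(0,1)\ne0$. Let $\lambda>0$, or $\lambda=0$ and $\alpha>1$. For ERM solutions $\beta$, put $\hat h_i=-\ell'(u_i,y_i)$. Every subsequence has a further subsequence along which $|w|\to\sigma\in(0,\infty)$, $\|\hat h\|_n\to\gamma\in(0,\infty)$, and the normalized triple converges to a state with penalty $\lambda\sigma/\gamma$.
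\end{Lemma}

\begin{proof}
We have $0\le\lambda|\beta|^2=\av{\hat h,u}_n\le C\|u\|_n-\eps\|u\|_n^2$, so $\|u\|_n$ and $\|\hat h\|_n$ are bounded. If $\beta\to0$, then $\hat h$ approaches the nonzero function $-\ell'(0,y)$ of the label, and (c) contradicts~\eqref{eq:kkt}. So $|\beta|$ is bounded below.

Next we show that $|\beta|\le C\|\hat h\|_n$. For $\lambda>0$ this follows from~\eqref{eq:kkt}. For $\alpha>1$, note that $|\hat h_i|\ge\eps|u_i-k(y_i)|$, where $k(y)$ minimizes $\ell(\cdot,y)$. If the bound failed, the margins of $\beta/|\beta|$ would converge to a function of $y$. If $|w|/|\beta|\to0$, this is impossible because ${\rm Cov}(Z)=I$. Otherwise the limit $\Xi$ attached to $w/|w|$ is a function of $\omega$, so $d_\omega(\Xi,\zeta)\ge1$. But~\eqref{eq:P} with $(\theta',\lambda')=(1,0)$ gives $d_\omega(\Xi,\zeta)^2\le1/\alpha<1$.

Step 6 gives $|w|\asymp|\beta|$, and Step 5 then gives the conclusion.
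\end{proof}

A normalized state with $\lambda=0$ has $\theta=\kappa=\alpha^{-1/2}$, and $\theta\le1$ forces $\alpha\ge1$. If $\alpha=1$, then $h(r,y)=-G$, so $\psi=0$. This profile also belongs to a state with $h\propto y-\E y$ and $\lambda>0$. This proves the first sentence of (iii).

We now compare two normalized states, realized with the same $(\omega,G)$. The computation is in the spirit of the convexity argument for uniqueness in~\cite{BK2}. For $j=1,2$, write $H_j=h_j(r_j,y)$, $U_j=r_j+\kappa_jH_j$ and $\phi_j=t/(\theta_jt+\lambda_j)$. Then $N_0(\phi_j)=1$, and
\[
\kappa_2=\theta_1\av{\phi_1\phi_2}+\lambda_1\av{\phi_1\phi_2/t}\le\theta_1+\lambda_1\av{\phi_1\phi_2/t}.
\]
By~\eqref{eq:state}, $\E[H_1U_2]=\lambda_1\psi_1^\T A^{-1}\psi_2-\theta_1+\kappa_2\E[H_1H_2]$. Therefore
\begin{equation}\label{eq:cross}
\E[H_1U_2]\le\lambda_1\big(\psi_1^\T A^{-1}\psi_2+\av{\phi_1\phi_2/t}\big)-\frac{\kappa_2}2\|H_1-H_2\|^2,
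\end{equation}
with equality when the two states coincide.

Let state 1 be the state in (iii), with $\lambda_1=\lambda$. Let state 2, with scales $\sigma$ and $\gamma$, be any limit given by Lemma~\ref{lem:scale} for $\ell_\eps$. Put $U=\sigma U_2$, $H=\gamma H_2$ and $\mathcal D=\E[(H-H_1)(U-U_1)]$. Using~\eqref{eq:cross} in both orders, with $\gamma\lambda_2=\sigma\lambda$,
\begin{equation}\label{eq:low}
\mathcal D\ge\lambda|A^{-1/2}(\sigma\psi_2-\psi_1)|^2+\lambda N_1(\sigma\phi_2-\phi_1)^2+\frac{\gamma\kappa_1+\sigma\kappa_2}2\|H_1-H_2\|^2.
\end{equation}

On the other hand, $H=-\ell_\eps'(U,y)$. By~\eqref{eq:smooth} and the monotonicity of $\Gamma_y$,
\[
\E\big[(U-U_1+\eps(H-c))\,(H-H_1+\eps(U-c))\big]\le0.
\]
Put $N^2=\|U\|^2+\|H\|^2$. Expanding, and using $c\,\E[U_1+H_1]\ge0$, gives
\[
\mathcal D\le\eps(CN-N^2/2)\le C'\eps\min(1,N),
\]
with constants that depend only on state 1.

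If $\lambda>0$, then~\eqref{eq:low} shows that $\sigma\to1$ and $\psi_2\to\psi_1$ as $\eps\to0$. If $\lambda=0$, then $\kappa_1=\kappa_2=\alpha^{-1/2}$, and $N\le C(\sigma+\gamma)$ because $|\psi_2|\le M$. Hence $\|H_1-H_2\|^2\le C\eps$. By the Arzel\`a--Ascoli theorem, the normalized states with $|\psi|\le M$ form a compact set. Any limit point $(\psi_3,h_3)$ of state 2 as $\eps\to0$ satisfies
\[
h_3(t,y)=h_1(t+(\psi_1-\psi_3)^\T z,y)\qquad\text{for all $t$ and all $z$ in the support of $Z$.}
\]
Since $\theta_1>0$, some $h_1(\cdot,y)$ is monotone and not constant, so it has no nonzero period. Thus $(\psi_1-\psi_3)^\T Z$ is constant, and $\psi_3=\psi_1$. With Theorem~\ref{th:main}, this proves (iii).

By (iii), $\cR$ lies in the ball of radius $M$, so it is compact. Applying (iii) to a finite net of $\cR$ gives one half of the Hausdorff convergence, and Theorem~\ref{th:main} gives the other. This proves (i). Item (ii) follows from the continuity of $\cE$ and the uniform bound on $\Err$ in Theorem~\ref{th:main}. The same arguments apply with $\lambda=0$ throughout.\qed

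\subsection{Proofs of the Results on the Choice of Loss}

\subsubsection{Proof of Theorem~\ref{th:square}}\label{app:square}

We first check~\eqref{eq:LS}. Apply Lemma~\ref{lem:scale} to $\ell(u)=(1-u)^2/2$. Rescale the limiting state, and $\gamma$ accordingly, so that $\theta=1$. Call its penalty $\tau=\lambda\sigma/\gamma$. The relation $\gamma h=1-\sigma(r+\kappa h)$ gives $h=1/\sigma-r$ and $\kappa=1-\gamma/\sigma<1$. Hence $\lambda=\tau(1-T_1(1,\tau))$, which determines $\tau$. Write $h=\eta-(r-\E r)$. Then~\eqref{eq:state} gives $\psi=\eta Q_\tau s$ and $\eta^2+1+|\psi|^2=1/T_2$. Also $\eta(1+s^\T Q_\tau s)=1/\sigma>0$. This is~\eqref{eq:LS}.

\emph{Item (i).} Let the factors be Gaussian. Take a state with $\theta>0$, rescaled so that $\theta=1$, and call its penalty $\tau$. The Lipschitz condition gives $T_1(1,\tau)\le1$. Stein's lemma gives $\E[he]=-\psi$, so $\psi=(\E h)Q_\tau s$. Bessel's inequality gives $1/T_2=\E h^2\ge(\E h)^2+1+|\psi|^2$. Hence $\psi=c\psi^\tau$ with $|c|\le1$. If $\theta=0$, then $h$ depends only on $y$, and $\psi=c\psi^\infty$ with $|c|\le1$. For $\psi\in\mathcal P$, the error $\cE(c\psi)=\Pr\big(G>c\,s^\T\psi/\sqrt{1+c^2|\psi|^2}\big)$ is nonincreasing in $c$. This proves (i).

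\emph{Perturbing the square loss.} For a smooth function $k$ with bounded derivatives, put
\[
a(k)=\E[k(r)(e-\psi G)].
\]
Fix $\tau$ with $T_1(1,\tau)<1$, and consider
\[
h=\eta-(r-\E r)+\epsilon\big(k(r)-\E k-(r-\E r)\E k'\big).
\]
Then $\theta=1$, and the slope conditions hold for small $|\epsilon|$. The remaining equations in~\eqref{eq:state} are
\[
\psi=Q_\tau(\eta s+\epsilon a(k)),\qquad\eta^2+1+|\psi|^2-2\epsilon\,\psi^\T a(k)+O(\epsilon^2)=1/T_2(1,\tau).
\]
They are $C^1$ in $(\psi,\eta,\epsilon)$. At $\epsilon=0$, their Jacobian in $(\psi,\eta)$ is invertible because $\eta>0$. The implicit function theorem gives a curve of profiles through $\psi^\tau$, which lies in $\cR_0$ if $\tau=0$. With $\tilde s=Q_\tau s$, its velocity is
\begin{equation}\label{eq:vel}
\dot\psi=(I+\tilde s\tilde s^\T)^{-1}(Q_\tau+\tilde s\tilde s^\T)\,a(k).
\end{equation}
The matrix here is invertible, and equals $I$ when $\tau=0$. The same construction works with several functions $k$ at once.

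Taking for $k$ sines and cosines shows that any vector orthogonal to all the $a(k)$ belongs to
\[
\mathcal L(\psi)=\big\{c\in\RR^q:\ \E[(c^\T e)\exp(it\psi^\T e)]=it\,(c^\T\psi)\,\E\exp(it\psi^\T e)\ \text{ for all }t\big\}.
\]
This linear space does not change when $\psi$ is rescaled. If $s\in\mathcal L(s)$, the characteristic function $\varphi$ of $s^\T e$ solves $\varphi'=-t|s|^2\varphi$. Then $s^\T e$ is Gaussian, and so is every $e_k$ by Cram\'er's theorem~\cite{Luk}.

\emph{Item (ii).} We have $\psi^0=\eta s$ with $\eta^2=(\alpha-1)/(1+|s|^2)$. If $\psi^0$ is optimal, then~\eqref{eq:vel} gives
\begin{equation}\label{eq:foc}
\nabla\cE(\eta s)=-\frac1{\sqrt{2\pi}}\,\E\big[Z\exp(-\eta^2(s^\T Z)^2/2)\big]\in\mathcal L(s).
\end{equation}
This vector is analytic in $\eta>0$, and tends to $-s/\sqrt{2\pi}$ as $\eta\to0$. Suppose~\eqref{eq:foc} holds for infinitely many $\eta$ in a bounded set. Either they accumulate at $0$, or~\eqref{eq:foc} holds for all $\eta$ by analyticity. In both cases $s\in\mathcal L(s)$, so all informative factors are Gaussian.

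\emph{Item (iii).} Let $\chi_j$ be the common cumulants, and let $c\in\mathcal L(s)$. Dividing the defining identity by the characteristic function and expanding at $t=0$ gives $\chi_j\sum_kc_ks_k^{j-1}=0$ for all $j\ge3$. By Marcinkiewicz's theorem~\cite{Luk}, a non-Gaussian law has infinitely many nonzero cumulants. The $s_k$ are distinct and positive, so $c=0$. Hence the $a(k)$ span $\RR^q$, and the inverse function theorem gives the claim.\qed

\subsubsection{Proof of Theorem~\ref{th:tuned}}

Let $X$ have a symmetric unimodal density $f$, and let $m>0$. Then
\[
\frac d{dc}\Pr\big(c(m+X)+G\le0\big)=-\frac1{\sqrt{2\pi}}\int_0^\infty z\exp(-c^2z^2/2)\big(f(z-m)-f(z+m)\big)\,dz<0.
\]
Convolution preserves symmetric unimodality. So $c\mapsto\cE(cs)$ is strictly decreasing. When $\nu=\delta_1$, or when $\lambda=0$, we also have $T_j=\alpha^{-1}(\theta+\lambda)^{-j}$.

\emph{Item (i).} By~\eqref{eq:LS}, $\mathcal P$ consists of points $cs$ with $c\le\sqrt\alpha$, so its best point is $\psi^\infty=\sqrt\alpha\,s$. Let $k$ be smooth and nonincreasing with bounded derivatives. For small $\epsilon\ge0$, take $h=1+\epsilon k$ and $\lambda=\|h\|/\sqrt\alpha-\theta>0$. The slope conditions hold, and~\eqref{eq:state} reduces to $\E[h(Z-\psi G)]=\psi\|h\|/\sqrt\alpha$. The implicit function theorem gives a curve in $\cR$ that leaves $\psi^\infty$ with velocity $\sqrt\alpha\,a(k)$. Since $a$ vanishes on linear functions, any $k$ can be made nonincreasing without changing $a(k)$. Optimality therefore implies~\eqref{eq:foc} with $\eta=\sqrt\alpha$, and we conclude as before.

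For item (ii) and for Theorem~\ref{th:ratio}, we need the optimal state when $q=1$. Its profile $\psi^*>0$ is the largest point of $\cR$, or of $\cR_0$. For $\psi>0$, put $z(r)=\E[Z\mid r]$ and $g_\psi=(\psi+A/\psi)z(r)-r$. Let $\mathcal K_\psi$ be the cone of nonincreasing $h\in L^2(r)$ with $\E[hZ]\ge0$, or with $\E[hZ]=0$ in the unregularized case. Let $h_\psi$ be the projection of $g_\psi$ on $\mathcal K_\psi$.

\begin{Lemma}\label{lem:one}
In either setting of Theorem~\ref{th:ratio}, $\alpha\|h_{\psi^*}\|^2=1$. Up to scaling, the only optimal state has $h=h_{\psi^*}$, and for it $\kappa=1$. This function is continuous. For some $b>0$, it equals $bz(r)-r$ outside a union of open intervals, on each of which it is constant.
\end{Lemma}

\begin{proof}
Constants are nonincreasing and $\E Z>0$, so the linear constraint has a Lagrange multiplier. Thus $h_\psi$ is the projection of $bz(r)-r$ on all nonincreasing functions, for some $b$. If $b\le0$, this function is its own projection, and $\E[h_\psi Z]\le-\psi\E Z^2<0$. Hence $b>0$.

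In quantile coordinates, the projection is the derivative of the least concave majorant of a primitive (see~\cite{FKXS}). This gives the continuity and the stated structure. Since $z$ is nondecreasing, $bz(r)-r$ has slopes at least $-1$, and so $h_\psi$ is $1$-Lipschitz.

For a state at $\psi$, let $\bar h\in\mathcal K_\psi$ be the average of $h$ over $y$. Then
\begin{equation}\label{eq:CS}
\|h\|/\sqrt\alpha=\theta+\lambda=\E[h(AZ/\psi-G)]=\E[\bar hg_\psi]\le\E[\bar hh_\psi]\le\|h\|\,\|h_\psi\|,
\end{equation}
so $\alpha\|h_\psi\|^2\ge1$. Conversely, suppose $\alpha\|h_\psi\|^2\ge1$, and take $h=h_\psi$ and $\lambda=A\E[hZ]/\psi$. Then $\theta+\lambda=\|h_\psi\|^2$, so $T_1\le1$ and $T_2\|h\|^2\le1$. After rescaling, \eqref{eq:QP} holds, and $\psi$ is in the region.

Suppose $\alpha\|h_{\psi^*}\|^2>1$. For $\psi$ slightly larger than $\psi^*$, shift $h_{\psi^*}$ by a small constant so as to preserve $\E[hZ]$. Testing $g_\psi$ against this function gives $\alpha\|h_\psi\|^2>1$, which contradicts the maximality of $\psi^*$. So~\eqref{eq:CS} is an equality at $\psi^*$, and $h=\bar h\propto h_{\psi^*}$.
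\end{proof}

\emph{Item (ii).} Integration by parts shows that~\eqref{eq:stein} is equivalent to
\begin{equation}\label{eq:stein2}
A\,\E[e\chi(e)]\ge\E\chi'(e)\quad\text{for all nondecreasing Lipschitz }\chi,
\end{equation}
and that it suffices to test $\chi$ with $\chi'\in C_c^\infty$.

Assume~\eqref{eq:stein2}, and take a state with $\psi>0$. Applying it to $\chi(x)=-h(\psi(s+x)+G,y)$ gives $\psi\theta+A\E[he]\le0$. Hence
\[
\psi\|h\|/\sqrt\alpha=\psi\theta+A\E[hZ]\le As\,\E h\le As\|h\|.
\]
So $\psi\le As\sqrt\alpha=\psi^\infty$, and the averaging classifier is optimal. The Gaussian case is Theorem~\ref{th:square}(i).

Conversely, suppose $e$ is not Gaussian and the tuned square loss is optimal at every $\alpha>1$. For finite $\tau$, some $a(k)$ is nonzero, so by~\eqref{eq:vel} $\psi^\tau$ is not the largest point of $\cR$. Hence $\psi^*=\psi^\infty$. Since $h\equiv1$ gives a state there, Lemma~\ref{lem:one} shows that $h_{\psi^*}$ is a positive constant. Adding to it a small multiple of a bounded, centered, nonincreasing $k$ stays in the cone. The projection property then gives $\E[kg_{\psi^*}]\le0$, that is, $\E[k(r)(Ae-\psi^*G)]\le0$. This last inequality is unchanged by adding a constant to $k$. With $k(r)=-\chi(r/\psi^*-s)$ it reads
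\[
A\,\E[e\chi(e+G/\psi^*)]\ge\E\chi'(e+G/\psi^*).
\]
Letting $\alpha\to\infty$ gives~\eqref{eq:stein2}.\qed

\subsubsection{Proof of Theorem~\ref{th:ratio}}

Lemma~\ref{lem:one} gives uniqueness and independence of $y$. It also shows that $\upsilon=(\psi^*)^2$ determines $\alpha$. Let
\[
\Lambda_\upsilon(t)=\log\E\exp(te-\upsilon e^2/2),
\]
and let $K_\upsilon$ be its Legendre transform on the interior $I$ of the support of $e$. The function $K_\upsilon(x)$ is even in $x$ and jointly analytic on $(0,\infty)\times I$. From $\partial_\upsilon\Lambda=-\frac12(\Lambda''+\Lambda'^2)$ we get
\begin{equation}\label{eq:pde}
2\,\partial_\upsilon K_\upsilon=x^2+1/K_\upsilon''.
\end{equation}
Since $e$ is not Gaussian, $K_\upsilon'''\not\equiv0$.

We have $\E[e\mid r]=\Lambda_\upsilon'(\psi^*(r-\psi^*s))$. By Lemma~\ref{lem:one}, at all but countably many of its heights, the graph of $-\partial\ell_\alpha^*$ has a single point, and this point lies on the curve
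\[
\big\{\big(b(s+x),\ b(s+x)-\psi^*s-K_\upsilon'(x)/\psi^*\big):x\in I\big\}.
\]

Suppose uncountably many $\alpha$ have equivalent non-affine optimal losses. Fix one of them, with parameter $\upsilon_0$, and write $K=K_{\upsilon_0}$. For any other, the two curves share uncountably many points after rescaling the axes. By analyticity there are $\rho,C>0$ such that
\begin{equation}\label{eq:equiv}
K_\upsilon'(\rho(s+x)-s)-CK'(x)\quad\text{is affine on the interval where both terms are defined.}
\end{equation}
If $I$ is bounded, both terms must blow up at the same right endpoint, so $\rho=1$. If $I=\RR$, then $K_\upsilon'''(0)=0$ gives $K'''(s/\rho-s)=0$, which leaves countably many values of $\rho$. In either case, uncountably many $\alpha$ share one value of $\rho$. Taking the base point among them, we may assume $\rho=1$.

Thus $K_\upsilon'''$ is proportional to $K'''$ for uncountably many $\upsilon$, and hence for all $\upsilon$ by analyticity. By evenness,
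\[
K_\upsilon=c_1K+c_2x^2/2+c_3,
\]
where $(c_1,c_2,c_3)$ is analytic in $\upsilon$ and equals $(1,0,0)$ at $\upsilon_0$. By~\eqref{eq:pde}, the function $1/(c_1K''+c_2)$ lies in the span of $1$, $x^2$ and $K$. Since $K''$ takes infinitely many values, the functions $1/(K''+c)$ for distinct $c$ are linearly independent. So $c_2/c_1$ takes at most three values near $\upsilon_0$, and $c_2=0$ there by continuity.

Now~\eqref{eq:pde} reads
\[
1/K''=2c_1\dot c_1K-c_1x^2+2c_1\dot c_3.
\]
The left side does not depend on $\upsilon$, and $1,x^2,K$ are linearly independent. Hence $c_1\equiv1$ near $\upsilon_0$. Then $\Lambda_\upsilon-\Lambda_{\upsilon_0}$ is constant in $t$, so tilting the law of $e$ by $\exp(-\upsilon e^2/2)$ or by $\exp(-\upsilon_0e^2/2)$ gives the same law. This forces $e^2$ to be constant, which is impossible because $e$ has a density.\qed

\end{document}
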